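\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}
\title{\Large\bf A halving proof of the Ekeland variational principle with set-valued objective and set-valued perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract} \ We give a short, self-contained proof of Qiu's set-valued Ekeland variational principle (EVP) in real vector spaces, in which the perturbation is the distance times a $K$-convex subset $H$ of the ordering cone $K$. The proof rests on one observation: if a point is minimal up to an error $2t$, then some point below it is minimal up to an error $t$. The lower boundedness assumption of the theorem can therefore serve as an induction hypothesis. No scalarization, ordering principle, infimum, supremum or series is needed. We also recover the version for $\sigma$-convex perturbations.

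\section*{\large\bf 1 \ Introduction}

The principle of Ekeland [5, 6] has been extended to set-valued objective functions, for example by Ha [7], and to perturbations of the form $d(\cdot,\cdot)H$ with $H$ a convex subset of the ordering cone, by Bednarczuk and Zagrodny [2]. Versions with both features are due to Liu and Ng [10], Tammer and Z\u{a}linescu [14], and Khanh and Quy [9].

Qiu [13, Theorem 5.3] proved such a version in a real vector space without topology, assuming only a very weak kind of lower boundedness. His proof introduces a generalized nonconvex separation functional and shows that it is subadditive where it is negative. It then verifies three conditions on infima of the scalarized objective function, so that the pre-order principle of [12] can be applied.

There is a shorter route, which avoids scalarization. It goes through the theorem of Dancs, Heged\"us and Medvegyev [4] in one of its later forms; see Bao and Th\'era [1] and, closest to our subject, Hamel and Z\u{a}linescu [8]. On this route one first proves an estimate for {\sl all} decreasing sequences. One then constructs a {\sl particular} sequence with almost longest steps, and combines the two to show that the lower sections along it shrink to a point.

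We show that all of this can be replaced by a three-sentence lemma (Lemma 3.2), which halves the error of an approximately minimal point. Iterating the lemma gives lower sections contained in balls of radii $\epsilon,\epsilon/2,\epsilon/4,\ldots$, and the theorem follows at once.

Several ingredients are old. The concluding argument with nested sections is the classical one [4, 6]. Our approximately minimal points are a variant of N\'emeth's approximately efficient points [11]. Halving appears in the scalar proof in [6], attributed to Crandall, where each step covers at least half of the gap to an infimum. Our contribution is to perform the halving directly on set inclusions, where no infimum is at hand, and to observe that this alone proves Qiu's theorem.

Section 2 fixes the notation. Section 3 proves the theorem and compares the proof with earlier ones. Section 4, which is not needed for the main result, treats $\sigma$-convex perturbations.

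\section*{\large\bf 2 \ Preliminaries}

Throughout, $(X,d)$ is a metric space and $Y$ is a real vector space. The set $K\subset Y$ is a convex cone containing $0$, and $H\subset K$ is a nonempty $K$-convex set, that is, $H+K$ is convex. The map $f:X\to 2^Y$ is arbitrary, and we use the convention $\emptyset+A=\emptyset$. For $x,z\in X$ and $t\geq 0$, write
$$z\preceq_t x\quad\Longleftrightarrow\quad f(x)\subset f(z)+tH+K,$$
to be read ``$z$ improves on $x$ by $t$''. The lower section at $x$ is
$$S(x):=\{z\in X:\ z\preceq_{d(x,z)}x\}.$$

{\bf Definition 2.1} (See [13, Definition 5.1]). \ Call a sequence $(x_n)$ decreasing if $x_{n+1}\in S(x_n)$ for all $n$. The space $(X,d)$ is $S(x)$-dynamically complete if every decreasing Cauchy sequence in $S(x)$ converges in $X$. The set $S(x)$ is dynamically closed if it contains the limit of each of its decreasing sequences that converges in $X$.
\medskip

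The following rules are standard; see [8, (16)] and [13, Section 5].
\medskip

{\bf Proposition 2.2.} \ {\sl Let $x,z,w\in X$ and $s,t\geq 0$.

{\rm (P1)} \ If $z\preceq_t x$ and $s\leq t$, then $z\preceq_s x$.

{\rm (P2)} \ If $w\preceq_s z$ and $z\preceq_t x$, then $w\preceq_{s+t}x$.

{\rm (P3)} \ $x\in S(x)$, and $S(z)\subset S(x)$ whenever $z\in S(x)$.}
\medskip

{\sl Proof.} \ If $s\leq t$ and $h\in H$, then $th=sh+(t-s)h\in sH+K$. This gives (P1). Since $H$ lies in the convex set $H+K$, we have
$$sH+tH\subset(s+t)(H+K)\subset(s+t)H+K,$$
which gives (P2). Finally, $x\in S(x)$ because $0\in K$, and the rest of (P3) follows from (P2), the triangle inequality and (P1). \eop

\section*{\large\bf 3 \ The set-valued EVP by halving}

The result to be proved is the following.
\medskip

{\bf Theorem 3.A} (See [13, Theorem 5.3]). \ {\sl Let $0$ lie outside the vector closure ${\rm vcl}(H+K)$, and let $x_0\in X$. Assume that

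{\rm (i)} \ $(X,d)$ is $S(x_0)$-dynamically complete;

{\rm (ii)} \ $f(x_0)\not\subset f(S(x_0))+\epsilon H+K$ for some $\epsilon>0$;

{\rm (iii)} \ $S(x)$ is dynamically closed for every $x\in S(x_0)$.

Then some $\bar x\in X$ satisfies

{\rm (a)} \ $f(x_0)\subset f(\bar x)+d(x_0,\bar x)H+K$;

{\rm (b)} \ $f(\bar x)\not\subset f(x)+d(\bar x,x)H+K$ for all $x\in X\setminus\{\bar x\}$.}
\medskip

Here $f(S(x_0))$ is the union of the sets $f(z)$, $z\in S(x_0)$. In our notation, (a) says that $\bar x\in S(x_0)$, and (b) says that $S(\bar x)\subset\{\bar x\}$. The assumption on the vector closure will not be used.
\medskip

{\bf Definition 3.1.} \ Let $t>0$. A point $x\in X$ is $t$-minimal if no $z\in S(x)$ satisfies $z\preceq_t x$.
\medskip

If $z\in S(x)$ and $d(x,z)\geq t$, then $z\preceq_t x$ by (P1). Hence
$$x\ \mbox{is $t$-minimal}\quad\Longrightarrow\quad d(x,z)<t\ \ \mbox{for all } z\in S(x).\eqno{(3.1)}$$

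{\bf Lemma 3.2.} \ {\sl If $x$ is $2t$-minimal, then $S(x)$ contains a $t$-minimal point.}
\medskip

{\sl Proof.} \ If $x$ is $t$-minimal, take $x$ itself. Otherwise there is $z\in S(x)$ with $z\preceq_t x$. This $z$ is $t$-minimal, since any $w\in S(z)$ with $w\preceq_t z$ would satisfy $w\in S(x)$ by (P3) and $w\preceq_{2t}x$ by (P2), contrary to the hypothesis. \eop

Condition (ii) implies that $x_0$ is $\epsilon$-minimal, because $f(z)\subset f(S(x_0))$ for each $z\in S(x_0)$. So Theorem 3.A is contained in the next statement.
\medskip

{\bf Theorem 3.3.} \ {\sl Let $x_0$ be $\epsilon$-minimal, and assume {\rm (i)} and {\rm (iii)}. Then some $\bar x\in X$ satisfies {\rm (a)}, {\rm (b)} and $d(x_0,\bar x)<\epsilon$.}
\medskip

{\sl Proof.} \ Starting from $x_0$, use Lemma 3.2 repeatedly to choose $x_{n+1}\in S(x_n)$ so that each $x_n$ is $2^{-n}\epsilon$-minimal. By (3.1),
$$d(x_n,z)<2^{-n}\epsilon\quad\mbox{for all } z\in S(x_n).\eqno{(3.2)}$$
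By (P3), $x_m\in S(x_n)\subset S(x_0)$ for $m\geq n$. Thus $(x_n)$ is a Cauchy sequence by (3.2), and it has a limit $\bar x$ by (i). Applying (iii) to the tail $(x_m)_{m\geq n}$ gives $\bar x\in S(x_n)$ for every $n$. The case $n=0$ yields (a) and, by (3.2), $d(x_0,\bar x)<\epsilon$.

If $z\in S(\bar x)$, then $z\in S(x_n)$ for every $n$ by (P3). So $x_n\to z$ by (3.2), and $z=\bar x$. This is (b). \eop

{\bf Remark 3.4.} \ Proposition 2.2 and the passage to the limit are needed in the earlier arguments as well. The difference lies in how the sequence $(x_n)$ is found and controlled. Relative to [13], Lemma 3.2 takes the place of the separation functional (Propositions 4.2--4.4 and 4.6 there), the pre-order principle (Lemma 5.2 there) and the estimates in Steps 1--3 of the proof.

For the shorter route, consider [8, Theorem 3.7], which that paper presents as the prototype of its results. For a quasi-ordered metric space it says the following: if every decreasing sequence is Cauchy and has a lower bound, then below each point there is a point whose lower section is a singleton. A complete proof of Theorem 3.A along these lines has three parts.

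(1) \ Sum the inclusions along an arbitrary decreasing sequence in $S(x_0)$ to obtain $\sum_n d(x_n,x_{n+1})\leq\epsilon$, and deduce that the sequence is Cauchy.

(2) \ Construct a decreasing sequence in which $d(x_n,x_{n+1})$ approximates $\sup\{d(x_n,z):z\in S(x_n)\}$, with errors tending to $0$.

(3) \ Apply (1) to the sequence from (2) to get ${\rm diam}\,S(x_n)\to0$.

\noindent Parts (2) and (3) form the direct proof of the principle in [8]; the other proof given there uses the Br\'ezis--Browder principle [3]. In our proof, one application of (P2), in Lemma 3.2, replaces all three parts and gives the explicit rate (3.2).

This comparison concerns the general principle of [8]. We have not examined the special cases derived from it there, and we claim no priority for the weaker hypotheses of Theorem 3.3.
\medskip

Rescaling gives [13, Corollary 5.5], with a strict inequality in the distance estimate.
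\medskip

{\bf Corollary 3.5.} \ {\sl Let $\epsilon,\lambda>0$, and replace $d$ by $(\epsilon/\lambda)d$ in the definition of $S(\cdot)$ and in {\rm (a)} and {\rm (b)}. If {\rm (i)--(iii)} hold with this $\epsilon$, then some $\bar x\in X$ satisfies {\rm (a)}, {\rm (b)} and $d(x_0,\bar x)<\lambda$.}
\medskip

{\sl Proof.} \ Apply Theorem 3.3 to the metric $(\epsilon/\lambda)d$, which has the same Cauchy sequences and limits as $d$. \eop

\section*{\large\bf 4 \ Perturbations by a $\sigma$-convex set}

Now let $Y$ be a Hausdorff topological vector space. The set $H$ is $\sigma$-convex if $\sum_n\lambda_nh_n$ converges to a point of $H$ whenever $h_n\in H$, $\lambda_n\geq0$ and $\sum_n\lambda_n=1$. Such a set is convex, and hence $K$-convex. The map $f$ is $K$-sequentially lower monotone ($K$-slm) if, whenever $z_n\to u$ and $f(z_n)\subset f(z_{n+1})+K$ for all $n$, one has $f(z_n)\subset f(u)+K$ for all $n$.

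The next result contains [13, Theorem 7.1]. We verify (iii) by the convex series argument used there, shortened by choosing the weights so that their sum is known in advance.
\medskip

{\bf Theorem 4.1.} \ {\sl Let $H$ be $\sigma$-convex, let $f$ be $K$-slm, and let $f(x)+K$ be closed for every $x\in X$. If $x_0$ is $\epsilon$-minimal and {\rm (i)} holds, then the conclusion of Theorem 3.3 holds.}
\medskip

{\sl Proof.} \ We check (iii). Let $(z_n)_{n\geq0}$ be a decreasing sequence in $S(x)$ with limit $u$. By (P3) it suffices to show that $u\in S(z_0)$, and we may assume that $r:=d(z_0,u)>0$. Put
$$r_n:=\min_{i\leq n}d(z_i,u),\qquad s_n:=r_n-r_{n+1}.$$
Then $\sum_ns_n=r$, and $0\leq s_n\leq d(z_n,z_{n+1})$ by the triangle inequality. By (P1), we have both $z_{n+1}\preceq_{s_n}z_n$ and $z_{n+1}\preceq_0z_n$. Since $f$ is $K$-slm, the second relation gives $f(z_n)\subset f(u)+K$ for all $n$.

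Take any $y_0\in f(z_0)$. By the first relation, we can choose successively $y_{n+1}\in f(z_{n+1})$ and $h_n\in H$ with $y_n\in y_{n+1}+s_nh_n+K$. Then
$$y_0-\sum_{i=0}^ns_ih_i\ \in\ y_{n+1}+K\ \subset\ f(u)+K.$$
By $\sigma$-convexity, the left side tends to $y_0-rh$ for some $h\in H$. As $f(u)+K$ is closed, $y_0\in f(u)+rH+K$. Hence $u\in S(z_0)$. \eop

\noindent{\bf References}
\begin{description}
\footnotesize
\item{[1]} T. Q. Bao, M. A. Th\'era, On extended versions of Dancs-Heged\"us-Medvegyev's fixed point theorem, arXiv:1508.01925 (2015).

\item{[2]} E. M. Bednarczuk, D. Zagrodny, Vector variational principle, Arch. Math. (Basel), 93 (2009), pp. 577--586.

\item{[3]} H. Br\'ezis, F. E. Browder, A general principle on ordered sets in nonlinear functional analysis, Adv. Math., 21 (1976), pp. 355--364.

\item{[4]} S. Dancs, M. Heged\"us, P. Medvegyev, A general ordering and fixed-point principle in complete metric space, Acta Sci. Math. (Szeged), 46 (1983), pp. 381--388.

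\item{[5]} I. Ekeland, On the variational principle, J. Math. Anal. Appl., 47 (1974), pp. 324--353.

\item{[6]} I. Ekeland, Nonconvex minimization problems, Bull. Amer. Math. Soc. (N.S.), 1 (1979), pp. 443--474.

\item{[7]} T. X. D. Ha, Some variants of the Ekeland variational principle for a set-valued map, J. Optim. Theory Appl., 124 (2005), pp. 187--206.

\item{[8]} A. H. Hamel, C. Z\u{a}linescu, Minimal element theorems revisited, J. Math. Anal. Appl., 486 (2020), 123935. Numbering follows arXiv:1805.12193 (2018).

\item{[9]} P. Q. Khanh, D. N. Quy, Versions of Ekeland's variational principle involving set perturbations, J. Glob. Optim., 57 (2013), pp. 951--968.

\item{[10]} C. G. Liu, K. F. Ng, Ekeland's variational principle for set-valued functions, SIAM J. Optim., 21 (2011), pp. 41--56.

\item{[11]} A. B. N\'emeth, A nonconvex vector minimization problem, Nonlinear Anal., 10 (1986), pp. 669--678.

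\item{[12]} J. H. Qiu, A pre-order principle and set-valued Ekeland variational principle, J. Math. Anal. Appl., 419 (2014), pp. 904--937.

\item{[13]} J. H. Qiu, Ekeland variational principles with set-valued objective functions and set-valued perturbations, arXiv:1708.05126 (2017).

\item{[14]} C. Tammer, C. Z\u{a}linescu, Vector variational principles for set-valued functions, Optimization, 60 (2011), pp. 839--857.
\end{description}
\end{document}
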